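# TSENG'S ALGORITHM FOR QUASIMONOTONE VARIATIONAL INEQUALITIES WITHOUT A MINTY SOLUTION: CYCLES AND CURVES OF CONSTANT WIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study Tseng's algorithm with stepsize $\lambda$ and relaxation parameter $\rho$ for a quasimonotone, $L$-Lipschitz variational inequality, where $\lambda L<1$ and no Minty solution is assumed. For unconstrained problems in a real Hilbert space of dimension at least two, we prove that the residual tends to zero for every such operator and every bounded run if and only if the dimension is two and $\rho(1+\lambda L)\le1$. In that case a bounded run either converges or has a curve of constant width as its cluster set, and every such curve occurs. This dichotomy extends to constrained planar problems when also $\lambda L\le1/\sqrt3$. For all other dimensions above one and relaxation parameters, including Tseng's original method with arbitrarily small stepsize, we use Reuleaux polygons to build a solvable problem on which an open set of runs stays bounded and away from the solutions. Finally, we show that a recent inertial viscosity variant can also stay away from the solutions.

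*2020 Mathematics Subject Classification:* 47J20, 47J25, 52A10, 65K15.

*Keywords:* Constant width, Hilbert space, Minty solution, quasimonotone, Tseng's algorithm, variational inequality.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be $L$-Lipschitz. The variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $VI(C,A)$ for its solution set. A point $x\in C$ is a *Minty solution* if
$$\langle Ay,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$
Every Minty solution solves (1.1). The converse holds for pseudomonotone operators but not for quasimonotone ones; see [5, 14].

Tseng [12] modified the extragradient method of Korpelevich [8] so that each iteration uses one projection. With a relaxation parameter $\rho>0$, his method reads
$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ z_n=y_n-\lambda(Ay_n-Ax_n),\\ x_{n+1}=(1-\rho)x_n+\rho z_n,\end{cases}\tag{1.3}$$
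where $0<\lambda L<1$. The original method has $\rho=1$, and for $C=H$ it coincides with Korpelevich's. Boţ, Sedlmayer and Vuong [2] proved weak convergence of (1.3) when
$$\rho(1+\lambda L)<2,\tag{1.4}$$
for solvable problems whose operator is monotone, or pseudomonotone and sequentially weakly continuous. Their estimate gives $\|x_n-y_n\|\to0$ in this range whenever a Minty solution exists.

For quasimonotone operators, Liu and Yang [9] analysed a self-adaptive Tseng method. They assumed that a Minty solution exists and that only finitely many zeros of $A$ in $C$ are not Minty solutions. Wang, Liu and Yang [13] weakened the second assumption and kept the first. A Minty solution is also assumed by Ye and He [14] and in the polynomial-time guarantee of Anagnostides *et al.* [1].

Following Yin *et al.* [15], Kajola, Narain and Maharaj [7] sought a solution of (1.1) that is also a fixed point of a demimetric mapping $T$. They proposed
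$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\quad y_n=P_C(w_n-\lambda_nAw_n),\\ z_n=y_n-\lambda_n(Ay_n-Aw_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\beta_n)z_n+\beta_nTz_n\big),\end{cases}\tag{1.5}$$
where $f$ is a contraction and
$$\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\lambda_n+\delta_n\Big\}.\tag{1.6}$$
Here $\mu,\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\epsilon_n=o(\alpha_n)$, and $\delta_n\ge0$ is summable. A quotient with zero denominator is read as $+\infty$. The convergence theorem of [7] is stated for quasimonotone operators and asks only for a common solution, which need not satisfy (1.2). This suggests a question: *what do bounded runs of Tseng's method do when a quasimonotone problem has solutions but no Minty solution?*

We show that the answer depends on the dimension.

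- In the plane, the threshold in (1.4) is exactly halved. Suppose that $\rho(1+\lambda L)\le1$, and that $C=\mathbb R^2$ or $\lambda L\le1/\sqrt3$. Then the cluster points of a bounded run solve the VIP, and they form a single point or a curve of constant width (Theorem 3.7).
- If $\dim H=2$ and $\rho(1+\lambda L)>1$, or if $\dim H\ge3$ and $\rho$ is arbitrary, the method can be trapped away from the solutions (Theorem 3.9).

Cycles are a familiar obstruction for first-order methods [4] and for nonmonotone problems [11]. To our knowledge, the trapping of Tseng's method under quasimonotonicity, the halved threshold and the link with constant width are new.

Section 2 collects definitions and known facts. Section 3 proves the two theorems. Section 4 shows that every curve of constant width is a cluster set, and that (1.5) can be trapped as well.

## 2. PRELIMINARIES

An operator $A$ is *quasimonotone* if
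$$\langle Ax,y-x\rangle>0\ \Rightarrow\ \langle Ay,y-x\rangle\ge0,\quad\forall x,y\in H.$$
This is the standard definition, and the one used in the proofs of [7]. We write $N_C$ for the normal cone of $C$, $S^1$ for the unit circle, and $J$ for the counterclockwise rotation of $\mathbb R^2$ through a right angle.

A compact convex set $K\subset\mathbb R^2$ has *constant width* $w>0$ if any two distinct parallel supporting lines are at distance $w$. Its boundary is a *curve of constant width*. For odd $N\ge3$, the regular Reuleaux $N$-gon is an example. Its boundary consists of $N$ arcs of radius $w$, and its normal turns through $\pi/N$ along each arc and at each vertex.

**Lemma 2.1.** ([10]) *Let $K\subset\mathbb R^2$ have constant width $w$. For each $\nu\in S^1$, the function $\langle\nu,\cdot\rangle$ has a unique maximizer $q(\nu)$ on $K$, and $q(\nu)-q(-\nu)=w\nu$. Any two of the segments $[q(-\nu),q(\nu)]$ meet.*

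Put $d(x)=\operatorname{dist}(x,K)$, and let $\nu(x)=(x-P_Kx)/d(x)=\nabla d(x)$ for $x\notin K$. By Lemma 2.1, for any $x,x'\notin K$ there is $o\in K$ such that
$$x=o+a\,\nu(x),\qquad x'=o+a'\nu(x'),\qquad a\ge d(x),\quad a'\ge d(x').\tag{2.1}$$

**Lemma 2.2.** (cf. [2]) *Let $\mu=\lambda L<1$, $x\in H$, $y=P_C(x-\lambda Ax)$ and $b=y-\lambda(Ay-Ax)-x$. Then:*

(i) *$(1-\mu)\|y-x\|\le\|b\|\le(1+\mu)\|y-x\|$, so $b=0$ exactly when $x\in VI(C,A)$;*

(ii) *$-b=\lambda Ay+\xi$, where $\xi=x-\lambda Ax-y\in N_C(y)$;*

(iii) *$\langle b,y-x\rangle\ge\|b\|^2/(1+\mu)$;*

(iv) *if $q\in C$, $\langle Ay,y-q\rangle\ge0$ and $0<\rho(1+\mu)\le2$, then $\|x+\rho b-q\|\le\|x-q\|$.*

*Proof.* We have $\|b-(y-x)\|\le\mu\|y-x\|$, which gives (i). Squaring gives $2\langle b,y-x\rangle\ge\|b\|^2+(1-\mu^2)\|y-x\|^2$, and (iii) follows from (i). Statement (ii) is the characterization of $P_C$. In (iv), statement (ii) gives $\langle b,q-y\rangle\ge0$, so $\langle b,q-x\rangle\ge\|b\|^2/(1+\mu)$. Now expand $\|x+\rho b-q\|^2$. □

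## 3. MAIN RESULTS

**Assumption 3.1.** The set $C\subset H$ is nonempty, closed and convex. The operator $A:H\to H$ is quasimonotone and $L$-Lipschitz. The parameters satisfy $\lambda,\rho>0$ and $\mu:=\lambda L\in(0,1)$.

**Assumption 3.2.** For the convergence result only, we also require:

(C1) $H=\mathbb R^2$ and $\rho(1+\mu)\le1$;

(C2) $C=\mathbb R^2$ or $\mu\le1/\sqrt3$.

**Algorithm 3.3.** *Relaxed Tseng method.*

*Initialization:* Choose $x_0\in H$.

*Iterative step:* Set $x_{n+1}=\Phi(x_n)$, where
$$y(x)=P_C(x-\lambda Ax),\quad b(x)=y(x)-\lambda\big(Ay(x)-Ax\big)-x,\quad\Phi(x)=x+\rho\,b(x).$$

We first construct a planar substitute for a Minty solution. An *arrow* is a pair $(y,u)\in\mathbb R^2\times S^1$, and $y$ is its *base*. A point $z$ is *behind* this arrow if $\langle u,z-y\rangle<0$. Two arrows *conflict* if the base of each is behind the other. A set of arrows without conflicts is *compatible*.

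In the next two lemmas, $D\subset\mathbb R^2$ is nonempty, compact and convex, and $G$ is a maximal compatible subset of $D\times S^1$. For maximality of quasimonotone operators in general, see [3]. The set $G$ is closed, because its closure is compatible. It contains $(y,u)$ whenever $y$ minimizes $\langle u,\cdot\rangle$ on $D$. Hence
$$k(u)=\max\{\langle u,y\rangle:(y,u)\in G\}$$
is finite and upper semicontinuous on $S^1$.

**Lemma 3.4.** *The function $k$ is odd, and therefore continuous.*

*Proof.* Compatibility gives $k(u)+k(-u)\le0$. Suppose that $k(u)<c<-k(-u)$. Choose coordinates $(\xi,\eta)$ in which $u=(0,1)$ and the line $\langle u,\cdot\rangle=c$ is the axis $\eta=0$. This axis meets $D$ in a nonempty compact interval $I$.

For $z\in I$, the arrow $(z,u)$ is not in $G$. By maximality, $z$ is behind an arrow of $G$ based strictly below the axis. The open half-planes behind such arrows cover $I$. Choose a minimal subcover; it has one or two members.

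If it has one member, every point of $D$ above the axis is behind that arrow, since the segment joining the point to the base crosses $I$.

If it has two members, they have the form $\{\xi<l_1(\eta)\}$ and $\{\xi>l_2(\eta)\}$, with $l_1,l_2$ affine and $l_1(0)>l_2(0)$. Let $\eta_1,\eta_2<0$ be the heights of the bases. Compatibility says that
$$l_1\le l_2\ \text{ at }\eta_1\text{ or at }\eta_2.\tag{3.1}$$
Thus $l_1-l_2$ is increasing and is positive for $\eta\ge0$. Again every point of $D$ above the axis is behind a chosen arrow.

Using $-u$, choose in the same way one or two arrows based above the axis. If there are two, write their half-planes as $\{\xi<l_3(\eta)\}$ and $\{\xi>l_4(\eta)\}$, with base heights $\eta_3,\eta_4>0$. Then $l_3>l_4$ for $\eta\le0$.

For chosen arrows on opposite sides of the axis, write $i\to j$ if the base of $j$ is behind $i$. Every vertex of this directed graph has an incoming edge, and there is no cycle of length two. So there are four arrows forming a cycle. After a reflection in the axis if necessary, the cycle is $1\to3\to2\to4\to1$. The reverse edges are absent, which means
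$$l_1\ge l_3\text{ at }\eta_1,\quad l_2\le l_4\text{ at }\eta_2,\quad l_3\le l_2\text{ at }\eta_3,\quad l_4\ge l_1\text{ at }\eta_4.\tag{3.2}$$
The function $l_3-l_2$ is positive at $\eta_2$ and nonpositive at $\eta_3$, so it is decreasing. Likewise $l_1-l_4$ is decreasing. The slopes therefore satisfy $l_3'<l_2'<l_1'<l_4'$, and (3.2) gives
$$l_2(0)<l_4(0)<l_3(0)<l_1(0).$$
Hence $l_3>l_2$ and $l_1>l_4$ for all $\eta\le0$. Then $l_1\ge l_3>l_2$ at $\eta_1$ and $l_1>l_4\ge l_2$ at $\eta_2$, contradicting (3.1). □

The lines $\langle u,\cdot\rangle=k(u)$ thus form a continuous family with one line in each direction. Such families are classical in the theory of constant width; see Hammer and Sobczyk [6] and the book [10]. Put
$$U(z)=\{u\in S^1:\langle u,z\rangle<k(u)\},\qquad \mathcal O=\{z\in\mathbb R^2:0\in\operatorname{conv}U(z)\}.$$
The set $\mathcal O$ is open.

**Lemma 3.5.** *We have $\mathcal O\subset D$, and no arrow of $G$ is based in $\mathcal O$.*

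*Proof.* Let $z\in\mathcal O$. By Lemma 3.4, $U(z)$ contains no antipodal pair. Hence $\sum_{i=1}^3c_iu_i=0$ for some $c_i>0$ and pairwise independent $u_i\in U(z)$. Choose $(y_i,u_i)\in G$ with $\langle u_i,y_i\rangle=k(u_i)$.

The affine functions $\beta_i(p)=c_i\langle u_i,y_i-p\rangle$ are positive at $z$ and have constant sum, which we normalize to $1$. They are the barycentric coordinates of a triangle $q_1q_2q_3$ with $z$ in its interior. Since $\beta_i(y_i)=0$, each $y_i$ is behind one of the other two arrows. By compatibility we may number the arrows, modulo $3$, so that $\beta_{i+1}(y_i)>0\ge\beta_{i-1}(y_i)$. Then $q_{i+1}\in[y_i,q_{i-1}]$.

It follows that every extreme point of the convex hull of these six points is one of the $y_i$. So $z$ is interior to $\operatorname{conv}\{y_1,y_2,y_3\}\subset D$. Any arrow based at $z$ has some $y_i$ behind it, and it then conflicts with $(y_i,u_i)$. □

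**Lemma 3.6.** *Let Assumptions 3.1 and 3.2 hold. Let $x\notin VI(C,A)$, $y=y(x)$, $b=b(x)$, and $q=x+tb$ with $0<t<\rho$. Then $\langle b,q-y\rangle<0$. Moreover, $Aq\ne0$ if $q\in C$.*

*Proof.* The first claim follows from Lemma 2.2(iii) and (C1). Suppose that $q\in C$ and $Aq=0$, and move the origin to $q$. Then $x=-tb\neq0$ and $\langle x,y\rangle<0$.

If $C=\mathbb R^2$, then $\|x\|=t\lambda\|Ay\|\le t\mu\|y\|\le t\mu(1+\mu)\|x\|<\|x\|$, a contradiction.

For general $C$, the vector $\xi$ of Lemma 2.2(ii) satisfies $\langle\xi,y\rangle\ge0$. Since $\xi=x-\lambda Ax-y=x/t-\lambda Ay$, we obtain
$$\|y\|\le\mu\|x\|,\qquad-\langle x,y\rangle\le t\mu\|y\|^2.$$
Put $\kappa=1/t-1>\mu$. Then $\kappa x+y=\lambda(Ay-Ax)$, so $\|\kappa x+y\|\le\mu\|x-y\|$. Squaring, and using $t(\kappa+\mu^2)\le\kappa$, we get
$$(\kappa^2-\mu^2)\|x\|^2+(1-\mu^2)\|y\|^2\le-2(\kappa+\mu^2)\langle x,y\rangle\le2\mu\kappa\|y\|^2.$$
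As $0<\|y\|\le\mu\|x\|$, this gives $\kappa^2/\mu^2\le\mu^2+2\mu\kappa<3\kappa^2$. This is impossible when $\mu\le1/\sqrt3$. □

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold, and let $\{x_n\}$ be a bounded sequence generated by Algorithm 3.3. Then its cluster set $\Omega$ lies in $VI(C,A)$, and $\|x_n-y(x_n)\|\to0$. Moreover, $\Omega$ is either a single point or a curve of constant width. Boundedness is automatic if $C$ is bounded.*

*Proof.* The last statement follows from $\|\Phi(x)\|\le(1-\rho(1-\mu))\|x\|+\rho(1+\mu)\|y(x)\|$.

Let $X$ be the closure of $\{x_n\}$, and let $D$ be the intersection of $C$ with a closed disc containing $y(X)$. Consider the arrows
$$(y,-v/\|v\|),\qquad y\in D,\quad0\ne v\in Ay+N_C(y).$$
If $y'\in C$ is behind such an arrow, then $\langle Ay,y'-y\rangle>0$. So these arrows are compatible, by quasimonotonicity. By Zorn's lemma they lie in a maximal compatible set $G\subset D\times S^1$. Lemma 3.5 shows that $\mathcal O\subset C$ and that $A=0$ on $\mathcal O$.

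*Step 1: a Lyapunov function.* For $\nu\in S^1$ and $p\in\mathbb R^2$, define, with integrals taken with respect to arc length,
$$h(\nu)=\frac12\int_{\langle u,\nu\rangle>0}k(u)\,du,\qquad F_p(\nu)=\langle\nu,p\rangle-h(\nu)=\frac12\int_{\langle u,\nu\rangle>0}\big(\langle u,p\rangle-k(u)\big)\,du.$$
The function $h$ is odd. The function $V(p)=\max_\nu F_p(\nu)$ is convex and coercive. Its subdifferential is $\operatorname{conv}M(p)$, where $M(p)$ is the set of maximizers of $F_p$.

Let $p\notin\mathcal O$. Since $U(p)$ is open in $S^1$, separation gives $\nu_p\in S^1$ with
$$\langle\nu_p,u\rangle<0,\quad\forall u\in U(p).\tag{3.3}$$
So the odd function $\langle u,p\rangle-k(u)$ is nonnegative on the half-circle centred at $\nu_p$ and nonpositive on the opposite one. Hence $\nu_p\in M(p)$. The angular derivative of $F_p$ is $\langle J\nu,p\rangle-k(J\nu)$, so $F_p$ is nondecreasing along both half-circles from $-\nu_p$ to $\nu_p$. Therefore
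$$M(p)\text{ is connected for }p\notin\mathcal O.\tag{3.4}$$

Now let $x\in X\setminus VI(C,A)$, $b=b(x)$, and $q=x+tb$ with $0<t<\rho$. By Lemma 2.2(ii), $(y(x),b/\|b\|)\in G$. By Lemma 3.6, $b/\|b\|\in U(q)$ and $q\notin\mathcal O$. By (3.3), the convex function $t\mapsto V(x+tb)$ has a negative subgradient at every $t\in(0,\rho)$. Thus $V(\Phi(x))<V(x)$.

Since $\Phi$ fixes solutions, $V(x_n)$ decreases to a limit $c$. Every $p\in\Omega$ satisfies $V(\Phi(p))=V(p)=c$, and so it is a solution. It follows that $x_n-y(x_n)\to0$ and $x_{n+1}-x_n\to0$. In particular, $\Omega$ is compact and connected. Assume from now on that $\Omega$ has more than one point. Then no $x_n$ is a solution.

*Step 2: there is no continuous injection $\psi:\Omega\to\mathbb R$.* Suppose that there is one, and extend it continuously to $\mathbb R^2$. Choose $p\in\Omega$ with $\psi(p)$ interior to the interval $\psi(\Omega)$.

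If $p$ were a Minty solution, Lemma 2.2(iv) would give $x_n\to p$. So $\langle Aq_0,p-q_0\rangle>0$ for some $q_0\in C$. Since $y(p)=p$, there are an open neighbourhood $W$ of $p$ and a neighbourhood $B$ of $q_0$ in $C$ such that $\langle Aq,y(x)-q\rangle>0$ for $x\in W$ and $q\in B$. Quasimonotonicity and Lemma 2.2(iv) give
$$\|x_{n+1}-q\|\le\|x_n-q\|\quad\text{whenever }x_n\in W,\ q\in B.\tag{3.5}$$

Choose $\alpha<\beta$ interior to $\psi(\Omega)$ with $\Omega\cap\psi^{-1}[\alpha,\beta]\subset W$. Let $p_\alpha,p_\beta\in\Omega$ be their preimages. For large $n$, $\psi(x_n)\in[\alpha,\beta]$ implies $x_n\in W$. The sequence $\psi(x_n)$ has vanishing increments and crosses $[\alpha,\beta]$ infinitely often in each direction. Applying (3.5) along these crossings and passing to the limit, we get
$$\|p_\alpha-q\|^2=\|p_\beta-q\|^2,\quad\forall q\in B.$$
This equation is affine in $q$, so it holds on the affine hull of $B$, which contains $C$. Taking $q=p_\alpha$ gives a contradiction.

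*Step 3: constant width.* Let $K=\{V\le c\}$. For $\nu\in M(p)$ and $t>0$ we have $V(p+t\nu)\ge V(p)+t$. Hence $\Omega\subset\partial K$, and $V<c$ in the interior of $K$. A segment, or a proper subset of a closed convex curve, injects continuously into $\mathbb R$. By Step 2, $K$ has interior points and $\Omega=\partial K$.

Let $p\in\partial K$. It is a cluster point of the points $x_n+\frac\rho2b(x_n)\notin\mathcal O$, so $p\notin\mathcal O$. Since $\min V<c$, the cone $N_K(p)$ is generated by $M(p)$, and it contains no line. By (3.4), $M(p)$ is an arc of length less than $\pi$, possibly a point. It therefore contains every outer unit normal at $p$.

Every $\nu\in S^1$ is an outer normal at some point of $\partial K$, so the support function of $K$ is $c+h$. As $h$ is odd, $K$ has constant width $2c$. □

We do not know whether (C2) can be dropped. We now show that neither part of (C1) can be.

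The idea is to let the iterates travel around a Reuleaux polygon. If $x_{n+1}$ passes a corner that $y(x_n)$ has not reached, the step misses the turn and moves away from the polygon. We make this gain exceed the inward drift of all the other steps. We first arrange the overshoot in a flat model.

Write points of $\mathbb R^m$, $m\in\{1,2\}$, as $p=(s,t)$, where all $t$-components are zero if $m=1$. For a vector field $v$, put $\varphi(p)=p+\rho v(p+v(p))$. For an orbit $p_n=(s_n,t_n)$ of $\varphi$, let $q_n=p_n+v(p_n)$, and let $\hat s_n$ be the first coordinate of $q_n$. Finally, let $\chi(\eta)=\min\{1,2(1-|\eta|)_+\}$.

**Lemma 3.8.** *Let $0<\mu<1$. Suppose that $m=1$ and $\rho(1+\mu)>1$, or that $m=2$ and $0<\rho<1$. There are numbers $\ell,R,c>0$, a closed set $S\subset\{|t|\le R\}$, and Lipschitz maps $u=(u_s,u_t):S\to\mathbb R^m$ and $g:\mathbb R^m\to[0,\infty)$ with $g=0$ off $S$, such that $S,u,g$ are $\ell$-periodic in $s$ and $v=gu$ has Lipschitz constant less than $\mu$. Moreover, for some closed ball $Q$ and integers $0\le j<M$, the following hold.*

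(a) *We have $u_s\ge c$. For $p,p'\in S$, put $\delta=\|p-p'\|$, $P_0=\langle u(p),p'-p\rangle$ and $P_0'=\langle u(p'),p-p'\rangle$. Then*
$$\max\{P_0,P_0'\}\le c\delta\ \Rightarrow\ P_0+P_0'\ge c\delta^2.$$

(b) *$\varphi^M(Q)\subset\operatorname{int}Q+(\ell,0)$.*

(c) *Let $p_0\in Q$. For $0\le n\le M$, $g$ is positive at $p_n$ and $q_n$. The numbers $s_n,\hat s_n$ lie in $(-\ell,0)$ for $0\le n\le j$, and in $(0,\ell)$ for $j<n\le M$. Also,*
$$s_{j+1}>\frac1\ell\sum_{n=0}^{M-1}\Big[(s_{n+1}-s_n)(\hat s_n-s_n)+8R|t_{n+1}-t_n|\Big].\tag{3.6}$$

*Proof. Step 1: an overshoot.* We start with a nonperiodic field along a curve $\Gamma$ that begins and ends with horizontal rays. Let $\sigma$ be arc length on $\Gamma$, and let $g_0(\sigma)>0$ be the value of $g$ on $\Gamma$. We produce an orbit, an index $j$ and a number $\gamma>0$ such that
$$p_{j+1}\text{ lies at least }3\gamma\text{ to the right of every }q_n\text{ with }n\le j.\tag{3.7}$$

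Let $m=1$. Take $\Gamma=S=\mathbb R$ and $u=1$. Choose $0<\mu'<\mu$ with $\rho(1+\mu')>1$. Let $g=g_0$ be $\mu'$-Lipschitz and equal to $1+\mu'\sigma$ on $[0,1]$. If $p_j=0$, then $q_j=1<\rho(1+\mu')=p_{j+1}$. Since $\sigma+g_0(\sigma)$ is increasing, (3.7) holds.

Let $m=2$. Let $\Gamma$ be the $C^1$ curve made of a horizontal ray, an arc of radius $100$ turning left through an angle $\alpha<\pi/2$, a segment, an arc of radius $100$ turning right through $\alpha$, and a horizontal ray. Let $e(\sigma)$ be its unit tangent and $\varkappa$ its curvature. Let $S$ consist of the points $p=\Gamma(\sigma)+\eta Je(\sigma)$ with $|\eta|\le1$. For two such points with $\Delta=\sigma'-\sigma\ge0$,
$$p'-p=(\eta'-\eta)Je(\sigma)+\int_\sigma^{\sigma'}(1-\eta'\varkappa)\,e,\qquad\langle e(\sigma),p'-p\rangle\ge\tfrac12\Delta\cos\alpha.\tag{3.8}$$
So $(\sigma,\eta)$ are Lipschitz coordinates on $S$. For $0\le\varepsilon\le(\cos\alpha)/100$, put
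$$u=e-\varepsilon\eta Je,\qquad g=g_0(\sigma)\chi(\eta).$$
Then $\operatorname{Lip}v\le2\operatorname{Lip}g_0+3\sup g_0$. We shall keep both $\operatorname{Lip}g_0$ and $\sup g_0$ below $\mu/6$.

We check the implication in (a) for $\varepsilon>0$ and $c\le\varepsilon/2$. By symmetry assume $\Delta\ge0$. If $P_0\le\varepsilon\delta$, then $\langle e(\sigma),p'-p\rangle\le2\varepsilon\delta$. Since $\delta\le2+\Delta$, (3.8) forces $\Delta\le1$. For such $\Delta$, the integral formula gives $\langle e(\sigma),p'-p\rangle\ge\Delta/2$, so $\Delta\le4\varepsilon\delta$. Consequently,
$$\|u(p)-u(p')-\varepsilon(p'-p)\|\le2\varepsilon\Delta+2\Delta/100\le\varepsilon\delta/2,$$
and $P_0+P_0'\ge\varepsilon\delta^2/2$. This argument uses only that $|\varkappa|\le1/100$ and that all tangent angles lie in $[0,\alpha]$. It will therefore apply to the periodic curve built below.

To obtain (3.7), first take $\varepsilon=0$ and $g_0\equiv h$, and start an orbit far out on the incoming ray. While $|\eta|\le1/4$, each step increases $\sigma$ by at least $\rho h/2$. The $O(1/h)$ steps near the arcs each change $\eta$ by $O(h^2)$, and the other steps preserve $\eta$. The constants do not depend on $\alpha$ or on the length of the segment. Fix $h$ so small that $|\eta|<1/4$ throughout. Then put $\alpha_0=\arctan(\rho h/101)$, and fix $\alpha$ with $\cos\alpha<\rho\sin\alpha_0$.

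Take the segment long, and let it end at the foot of some $q_{j-1}$ on $\Gamma$. As $\rho<1$, the point $p_j$ still lies beside the segment. The point $q_j$ lies a distance $\rho h$ beyond its end, where $e$ has turned right by at least $\alpha_0$. The horizontal component of $q_j-p_j$ is $h\cos\alpha$, whereas that of $p_{j+1}-p_j$ is at least $\rho h\sin\alpha_0$. If the segment is long enough, all earlier $q_n$ lie to the left of $q_j$. This proves (3.7).

Finally, fix $\varepsilon>0$ so small that (3.7) persists, with a smaller $\gamma$, and that the orbit reaches the outgoing ray with $|\eta|<1/4$.

*Step 2: closing the orbit.* In both cases, lower $g_0$ gradually, far out on the two rays, to a small constant $h_0\le\gamma/2$. Beside the rays, $\sigma$ evolves by
$$\sigma\mapsto\sigma+\rho g_0(\sigma+g_0(\sigma)).\tag{3.9}$$
If $m=2$, each such step multiplies $\eta$ by a factor in $(0,1)$ that is bounded away from $1$.

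The map (3.9) is onto. So we may extend the orbit backwards along the incoming ray, and renumber it so that $p_0$ lies well inside the region where $g_0=h_0$. This preserves (3.7), since $\sigma+g_0(\sigma)$ is increasing.

On the outgoing ray, the $\sigma$-coordinates eventually form an arithmetic progression with difference $\rho h_0$. Let $\sigma_*$ be a late term. Choose a smooth $\rho h_0$-periodic function $\psi$ with
$$\psi(0)=\psi(h_0)=0,\qquad\psi'(0)=\psi'(h_0)=-a<0,$$
scaled so that $|\psi|\le h_0/2$ and $\psi'$ is small. For a large integer $i$, add $\psi(\sigma-\sigma_*)$ to $g_0$ on $[\sigma_*,\sigma_*+i\rho h_0]$.

The reference orbit is unchanged. For all but a bounded number of its steps in this interval, the derivative of (3.9) becomes $1-\rho a(1-a)\in(0,1)$. Let $p_M$ be the iterate a fixed large number of steps past the interval, and let $\bar p$ be its foot on $\Gamma$. If $Q$ is a small enough ball about $p_0$, chosen independently of $i$, then
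$$\sup_{p\in Q}\|\varphi^M(p)-\bar p\|\to0\quad\text{as }i\to\infty.$$

Cut $\Gamma$ at $p_0$ and $\bar p$, and repeat this piece and its data periodically, with period vector $\bar p-p_0$. Near both cuts the curve is horizontal and $g_0=h_0$. So the pieces match, and the first $M$ steps from $Q$ are unaffected. For large $i$, we have $\varphi^M(Q)\subset\operatorname{int}Q+(\bar p-p_0)$.

*Step 3: the coordinates.* Put $\ell=\|\bar p-p_0\|$. Let the $s$-axis point along $\bar p-p_0$, with the $t$-axis perpendicular to it. Place the origin $2\gamma$ to the left of the reference point $p_{j+1}$. This gives (b).

As $i\to\infty$, we have $\ell\to\infty$, while the vertical component of $\bar p-p_0$ is fixed. So the axes are rotated through an angle $O(1/\ell)$. Hence $u_s$ has a positive lower bound, which completes (a). Also $R:=1+\sup_S|t|$ and $\sum_{n<M}|t_{n+1}-t_n|$ remain bounded, the latter because $\eta$ is monotone beside the outgoing ray.

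For small $Q$ and large $i$, (3.7) gives $\hat s_n<0$ for $n\le j$, and $s_{j+1}>\gamma$. The remaining inclusions in (c) follow from $u_s>0$, from (b), and from the fact that $Q$ lies more than $\sup\|v\|$ to the left of the origin. Apart from a bounded number of steps, $\hat s_n-s_n\le1.6\,h_0$. So the right side of (3.6) is at most $1.6\,h_0+O(1/\ell)$, which is less than $\gamma$ for large $i$. □

**Theorem 3.9.** *Let $\lambda,L,\rho>0$, $\mu=\lambda L<1$ and $C=H$. Suppose that $\dim H\ge3$, or that $\dim H=2$ and $\rho(1+\mu)>1$. Then there are a subspace $H_0$ of dimension two or three and a bounded, quasimonotone, $L$-Lipschitz, sequentially weakly continuous operator $A=AP_{H_0}:H\to H_0$ with $VI(H,A)\ne\emptyset$ and the following property. For some compact set $\mathcal B\subset H_0$ with nonempty interior in $H_0$, and some $n_*\ge1$,*
$$\Phi^{n_*}(\mathcal B)\subset\operatorname{int}_{H_0}\mathcal B,\qquad A\text{ has no zero in }\bigcup_{0\le n<n_*}\Phi^n(\mathcal B).\tag{3.10}$$
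*Every run with $P_{H_0}x_0\in\mathcal B$ is bounded and satisfies $\inf_n\|Ax_n\|>0$, and at least one such run is periodic.*

*Proof.* Apply Lemma 3.8 with $m=1$ if $\rho(1+\mu)>1$, and with $m=2$ otherwise. We construct a compactly supported operator on $H_0=\mathbb R^{m+1}$. Composing it with $P_{H_0}$ preserves quasimonotonicity and the Lipschitz constant, and it gives sequential weak continuity.

*Step 1: bending the model.* For a large odd integer $N$, put
$$\omega=\pi/N,\qquad r=\omega^{-2/3},\qquad w=\ell/\omega-2r.$$
Let $K$ be the regular Reuleaux $N$-gon of width $w$. The curve $\Sigma=\{d=r\}$ consists of alternating arcs of radii $r$ and $w+r$, each turning through $\omega$. Two consecutive arcs have total length $\ell$.

Parametrize $\Sigma$ counterclockwise by arc length $s$, starting at the beginning of a short arc. Let $\nu(s)$ be the outer normal, $\tau=J\nu$ the tangent, and $\phi(s)$ the angle of $\nu(s)$, with $\phi(0)=0$. Then $0<\phi'\le1/r$ almost everywhere. Since the short arcs have length $r\omega\to0$,
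$$\phi(s)/\omega\to\Psi(s):=s/\ell+\mathbf 1_{\{s>0\}}\quad\text{as }N\to\infty,\tag{3.11}$$
boundedly and locally uniformly on $(-\ell,0)\cup(0,\ell)$.

Use the coordinates
$$X=x+te_3,\qquad x=\Sigma(s)+\zeta\nu(s),\qquad|\zeta|\le Z,$$
where $e_3$ is the third basis vector and is omitted if $m=1$. Thus $\zeta=d(x)-r$. For $p=(s,t)\in S$, define
$$-\lambda AX=\chi(\zeta/Z)\,g(p)\,W,\qquad W=u_s\tau+u_te_3-\omega\kappa\nu,\qquad\kappa=\exp(\Lambda\zeta)+8R|u_t|/\ell.$$
Put $A=0$ elsewhere. Fix $Z\ge4$ with $\operatorname{Lip}v+2\sup\|v\|/Z<\mu$. The constant $\Lambda>0$ will be fixed in Step 3 and depends only on the flat model. All implied constants below are independent of $N$.

The coordinates are locally bi-Lipschitz with constant $1+O(1/r)$, and the frame $(\tau,\nu)$ turns at rate $O(1/r)$. Hence
$$\operatorname{Lip}(\lambda A)\le\operatorname{Lip}v+2\sup\|v\|/Z+o(1),$$
and $A$ is $L$-Lipschitz for large $N$.

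*Step 2: quasimonotonicity.* Let $X,X'$ be points where $A\neq0$, and put $P=\langle W,X'-X\rangle$ and $P'=\langle W',X-X'\rangle$. We must show that $P$ and $P'$ cannot both be negative when $N$ is large. Suppose that they are.

By symmetry, we may assume that the counterclockwise angle $\beta$ from $\nu$ to $\nu'$ lies in $[0,\pi]$. By (2.1), $\langle\tau,x'-x\rangle=a'\sin\beta$ with $a'\ge r-Z$. Therefore
$$P=u_sa'\sin\beta+u_t(t'-t)+\omega\kappa\langle\nu,x-x'\rangle.\tag{3.12}$$
Convexity of $d$ gives $\langle\nu,x-x'\rangle\ge-2Z$. So $P<0$ implies $a'\sin\beta=O(1)$, and hence $\sin\beta=O(1/r)$.

Suppose first that $\beta$ is close to $\pi$. By Lemma 2.1, $x'-(d(x')+w)\nu'\in K$, so $\langle\nu,x-x'\rangle\ge w|\cos\beta|$. Since $\omega w\to\ell$, the last term of (3.12) is at least $2R|u_t|$. Then $P\ge0$, a contradiction.

Suppose now that $\beta$ is close to $0$. Choose $s\le s'$ with $\phi(s')-\phi(s)=\beta$. We have
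$$x'-x=(\zeta'-\zeta)\nu(s)+\int_s^{s'}(1+\zeta'\phi')\,\tau.$$
Thus $(s'-s)/2\le a'\sin\beta$, and so $\delta=\|p-p'\|=O(1)$. In the frame $(\tau,e_3,\nu)$ at $X$,
$$X'-X=(p'-p,\ \zeta'-\zeta)+O(\delta/r),$$
$$W-W'=\big(u(p)-u(p'),\ \omega(\exp(\Lambda\zeta')-\exp(\Lambda\zeta))\big)+O(\delta/r).$$
Put $z=|\zeta-\zeta'|$ and $c_1=\Lambda\exp(-\Lambda Z)$. Then $P-P_0$ and $P'-P_0'$ are $O(\delta/r+\omega z)$, and
$$P+P'\ge P_0+P_0'+c_1\omega z^2-O\big(\delta(\delta+z)/r\big).$$

If $\max\{P_0,P_0'\}\le c\delta$, then $P_0+P_0'\ge c\delta^2$ by Lemma 3.8(a). Otherwise $P,P'<0$ forces $\delta=O(\omega z)$. Since $u$ is Lipschitz, we then have $P_0+P_0'\ge c\delta^2-O(\omega^2z^2)$. In both cases, for large $N$,
$$P+P'\ge\tfrac c2\delta^2+\tfrac{c_1}2\omega z^2-O(\delta z/r)\ge0,$$
because $r^{-2}=\omega^{4/3}=o(\omega)$. This is again a contradiction, so $A$ is quasimonotone.

*Step 3: trapping.* Let $\mathcal B$ be the set with coordinates $p\in Q$ and $|\zeta|\le1$. Let $X_0\in\mathcal B$ have coordinates $(p_0,\zeta_0)$, and let $X_n=\Phi^n(X_0)$ have $\zeta$-coordinate $\zeta_n$.

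As $N\to\infty$, the coordinates become Euclidean on bounded sets, and $-\lambda A$ tends uniformly to $(v,0)$ on $|\zeta|\le2$. So for $n\le M$, the coordinates of $X_n$ and $y(X_n)$ tend to $(p_n,\zeta_0)$ and $(q_n,\zeta_0)$, uniformly on $\mathcal B$.

We have $\nabla\zeta=\nu$ and $\langle\nu(s),\tau(\hat s)\rangle=\sin(\phi(s)-\phi(\hat s))$. Integrating $\nabla\zeta$ along $[X_n,X_{n+1}]$ and using (3.11), we obtain, uniformly on $\mathcal B$,
$$\frac{\zeta_{n+1}-\zeta_n}{\omega}\to\int_{s_n}^{s_{n+1}}\big(\Psi(s)-\Psi(\hat s_n)\big)\,ds-\frac{8R}{\ell}|t_{n+1}-t_n|-\rho g(q_n)\exp(\Lambda\zeta_0).$$
By Lemma 3.8(c), the jump of $\Psi$ contributes $s_{j+1}$ to the integral when $n=j$, and nothing for other $n$. The linear part of $\Psi$ contributes at least $-(s_{n+1}-s_n)(\hat s_n-s_n)/\ell$. Summing over $n<M$ gives
$$\frac{\zeta_M-\zeta_0}{\omega}\to F(p_0)-\exp(\Lambda\zeta_0)\sum_{n<M}\rho g(q_n),\tag{3.13}$$
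where $F$ is continuous on $Q$, independent of $\Lambda$, and positive by (3.6).

Fix $\Lambda$ so large that, for all $p_0\in Q$, the limit in (3.13) is positive when $\zeta_0\le-1/2$ and negative when $\zeta_0\ge1/2$. Since $\zeta_M-\zeta_0=O(\omega)$, we get $|\zeta_M|<1$ for large $N$. By Lemma 3.8(b), $\Phi^M$ then maps $\mathcal B$ into the interior of its image under the rotation through $2\pi/N$ that preserves $K$. By Lemma 3.8(c), $A$ does not vanish during these $M$ steps.

The map $\Phi$ commutes with that rotation, so (3.10) holds with $n_*=MN$. The union in (3.10) is compact and invariant, which gives the statement about runs. Since $\mathcal B$ is homeomorphic to a ball, Brouwer's theorem gives a fixed point of $\Phi^{n_*}$ in $\mathcal B$. □

Theorems 3.7 and 3.9 combine as follows.

**Corollary 3.10.** *Let $\dim H\ge2$, $C=H$, $0<\lambda L<1$ and $\rho>0$. The following are equivalent.*

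(i) *For every quasimonotone $L$-Lipschitz operator $A$ with $VI(H,A)\ne\emptyset$, every bounded run of Algorithm 3.3 satisfies $Ax_n\to0$.*

(ii) *$\dim H=2$ and $\rho(1+\lambda L)\le1$.*

**Remark 3.11.** The runs starting in $\mathcal B$ are unchanged if $C=H$ is replaced by a sufficiently large ball. So a bounded feasible set does not prevent trapping.

## 4. EXAMPLES

**Example 4.1.** *Every curve of constant width occurs in Theorem 3.7.* Let $K\subset\mathbb R^2$ have constant width. Take $C=\mathbb R^2$, $\mu=\lambda L<1$, $\rho(1+\mu)\le1$, and
$$Ax=\tfrac L2\min\{d(x),1\}\,J(x-P_Kx).$$
This operator is $L$-Lipschitz, since $I-P_K$ is nonexpansive, and its zero set is $K$. For $x,x'\notin K$, (2.1) gives
$$\langle J\nu(x),x'-x\rangle=a'\langle J\nu(x),\nu(x')\rangle,\qquad\langle J\nu(x'),x-x'\rangle=-a\langle J\nu(x),\nu(x')\rangle.$$
These are never both positive, so $A$ is quasimonotone. We claim that every run with $x_0\notin K$ has cluster set $\partial K$.

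Put $d_n=d(x_n)$ and $y_n=y(x_n)$. By Lemma 2.2(i),
$$\|x_{n+1}-x_n\|\le\|y_n-x_n\|\le\tfrac12\min\{d_n,d_n^2\}.$$
So $y_n$ and the segment $[x_n,x_{n+1}]$ lie outside $K$. For $q$ strictly between $x_n$ and $x_{n+1}$, Lemma 3.6 gives $\langle b(x_n),q-y_n\rangle<0$. Since $b(x_n)\perp\nu(y_n)$, (2.1) turns this into $\langle b(x_n),\nu(q)\rangle<0$. Thus $d_n$ decreases, the run is bounded, and $d_n\to0$ by Theorem 3.7.

Next, $\|\nu(x_n)-\nu(y_n)\|\le2\|x_n-y_n\|/d_n\le d_n$. By convexity of $d$,
$$d_{n+1}\ge d_n+\langle\nu(x_n)-\nu(y_n),x_{n+1}-x_n\rangle\ge d_n\big(1-\|x_{n+1}-x_n\|\big).$$
As $0<d_n\to0$, it follows that $\sum\|x_{n+1}-x_n\|=\infty$.

Suppose that $x_n\to p$, and let $K$ contain a disc with centre $o$ and radius $r_0$. Then $\langle\nu(y_n),p-o\rangle\ge r_0/2$ for large $n$. Since $J(x_{n+1}-x_n)=\|x_{n+1}-x_n\|\nu(y_n)$, we get
$$\langle J(x_{n+1}-x_n),p-o\rangle\ge\tfrac{r_0}2\|x_{n+1}-x_n\|.$$
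The left side has bounded partial sums, a contradiction. By Theorem 3.7, the cluster set is a closed convex curve contained in $\partial K$, so it equals $\partial K$.

If a Minty solution existed, Lemma 2.2(iv) would place this cluster set on a circle. So there is none unless $K$ is a disc.

**Example 4.2.** *Inertia, viscosity and the adaptive stepsize of (1.5) do not remove the trap.* Let $\dim H\ge2$, $C=H$, $T=I$ and $f=0$. Take any parameters admitted in [7], with first stepsize $\lambda_1$. Put $\lambda=\lambda_1+\sum_{n\ge1}\delta_n$ and $L=\mu/\lambda$, and let $A$ be given by Theorem 3.9 with $\rho=1$. All the assumptions of [7, Theorem 3.7] hold.

The quotient in the stepsize rule of (1.6) is at least $\mu/L=\lambda$. So $\lambda_{n+1}=\lambda_n+\delta_n\to\lambda$ for every run, and (1.5) becomes
$$x_{n+1}=(1-\alpha_n)\big(w_n-\lambda_nA(w_n-\lambda_nAw_n)\big),\qquad\|w_n-x_n\|\le\epsilon_n\to0.$$
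Hence $\xi_n=P_{H_0}x_n$ satisfies $\xi_{n+1}=\Phi(\xi_n)+o(1)$, uniformly for $\xi_n$ in bounded sets. By (3.10) and compactness, there is $n_0$ with the following property. If $\xi_{n_0}\in\mathcal B$, then $\xi_n$ returns to $\mathcal B$ every $n_*$ steps and stays in a compact set containing no zero of $A$.

The inertial term is a continuous function of $x_n-x_{n-1}$. For $x_0=0$ and $x_1\in H_0$, the point $x_{n_0}$ equals $\prod_{1\le n<n_0}(1-\alpha_n)\,x_1$ plus a bounded continuous function of $x_1$. By Brouwer's theorem, the map $x_1\mapsto x_{n_0}$ is onto $H_0$. So the pairs $(x_0,x_1)\in H^2$ with $\xi_{n_0}\in\operatorname{int}_{H_0}\mathcal B$ form a nonempty open set.

For all these pairs, $\liminf_n\|Ax_n\|>0$, and no weak cluster point of $\{x_n\}$ solves the VIP. Thus [7, Theorem 3.7] needs an additional hypothesis. The gap is in [7, Lemma 3.5], where the Minty inequality (1.2) is used for a point known only to solve (1.1).
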